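\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Pretext for Every Rate and Every Input Law:\\
The Multitask Information Bottleneck Under Gaussian Task Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one label-free objective produce near-optimal representations at every
information budget, whatever the distribution of the data? We prove that it
can when downstream tasks are drawn from a Gaussian-process prior. The
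objective is squared-error reconstruction of the kernel features, with a learned
weight for each example. For regression, any representation with rate $R$ and
excess log-loss $D$ under an unrestricted decoder is matched by this objective,
read by a linear probe, at rate $R+D+C$ nats. The constant $C$ does not depend on
the dimension, input law, kernel, or SNR, and the coefficient of $D$ is optimal.
For logistic and probit classification with a normalized kernel, the overhead
is a constant determined by the likelihood alone. The results extend to mixtures
of priors, including mixtures whose optimal allocation priorities reverse with
rate.
\end{abstract}

\section{Introduction}
Features are often compressed before anyone knows which predictions they will
serve. The compressor is trained on a surrogate objective, or \emph{pretext},
and its output is later read by simple probes. Both steps can waste capacity.
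The pretext may keep the wrong information, and the probe may be unable to use
what was kept. We ask: \emph{how much extra rate do these two substitutions
cost?}

\citet{sw} formalize the first substitution as a multitask version of the
information bottleneck (IB) of \citet{tishby}. For Gaussian inputs and linear
Gaussian tasks they solve the problem exactly, extending \citet{chechik}. They
show that every fixed Gaussian prediction target can have large relative regret
at some rate, and that a target built from the task suite is adequate when the
signal-to-noise ratio (SNR) is bounded. They leave open when generic
reconstruction is enough and what restricted decoders lose. Non-Gaussian data
and binary labels appear only in their experiments.

We address these questions by moving the Gaussian assumption from the data to
the tasks. The input law is arbitrary, and each task is a random function drawn
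from a Gaussian process. In this model the multitask IB coincides with an
ordinary rate--distortion problem for feature reconstruction, up to a small
shift in rate. The shift is a total over all dimensions, so it stays bounded
while the dimension and the budget grow. One pretext therefore serves every
budget, and linear probes suffice to read it.

Under squared downstream loss such a statement would be immediate, since the
task-averaged error equals the reconstruction error. Log-loss is different. An
unrestricted decoder uses the whole posterior law of the target, and a posterior
with large variance can have small entropy. Indeed, for a non-Gaussian prior
with the same kernel the shift can be linear in the dimension
(Proposition~\ref{prop:limits}).

Several earlier works choose features for an unknown task. \citet{huang} derive
universal features for random attributes, in a weak-dependence regime and for
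jointly Gaussian variables. \citet{johnson} show that kernel principal
components are minimax optimal for linear prediction at fixed dimension.
\citet{patel} evaluate representations under kernel-based task priors.
\citet{dubois21} compress for all tasks with a given invariance, and
\citet{dubois20} formulate the IB with restricted decoders. Our benchmark allows
arbitrary encoders and decoders, at any rate and any strength of dependence.

The proofs draw on three established ideas. First, random projections of a
spread-out vector are nearly Gaussian \citep{sudakov,df}. \citet{reeves} proves
entropic versions by a two-replica computation, of which we use a weighted form.
His general bounds require norm and overlap control, and weaken as the noise
vanishes. Relations between predictive entropy and squared error are known
asymptotically when the encoder consists of random measurements of an i.i.d.\
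signal \citep{rp,barbier}. Second, a little side information decorrelates a
posterior \citep{montanari,eldan}. Third, optimality of the constant encoder in
an IB problem is a strong data processing inequality \citep{ag,agkn}. The new
step is to show that optimality of an encoder itself forces its predictive laws
to be nearly Gaussian, with an error of the order of the value of one more nat.
Convexity then turns this error into a constant shift in rate.

\section{From Gaussian Inputs to Gaussian Task Priors}
\label{sec:setup}

\subsection{Task Families and the Multitask Benchmark}
Information is measured in nats. Let $X$ take values in a standard Borel space,
with any law. There are $k$ task families, with weights $\pi_j>0$ summing to
one. Family $j$ has a measurable feature map $\Phi_j$ into $\ell^2$, with
$L_j=\E\|\Phi_j(X)\|^2<\infty$. A task is a sequence $A$ of i.i.d.\ standard
normal weights, independent of the input and its representation. Its score
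$x\mapsto\ip{A}{\Phi_j(x)}$ is a Gaussian process with kernel
$\ip{\Phi_j(x)}{\Phi_j(x')}$. For example, $\Phi_j$ may be a frozen backbone or
the feature map of a radial kernel.

In a \emph{regression family},
\begin{equation}
Y_j=\ip{A}{\Phi_j(X)}+N,\qquad N\sim\N(0,1),
\end{equation}
with independent noise, so $L_j$ is the SNR. In a \emph{classification family},
$\|\Phi_j\|\equiv1$, and $Y_j$ equals $y$ with probability
$P_y(\ip{A}{\Phi_j(X)})$. The likelihood $(P_y)$ has finitely many labels and
may depend on $j$. We assume that each $P_y$ is positive and twice continuously
differentiable, and that
\begin{equation}
\Lambda:=\sup_{y,u}|(\log P_y)''(u)|<\infty,\qquad
\gamma:=\sum_y\bigl|\E[G\,P_y(G)]\bigr|>0,
\label{eq:link}
\end{equation}
where $G\sim\N(0,1)$. The second condition says that the label is correlated
with the score. Logistic and probit likelihoods satisfy \eqref{eq:link} for
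every nonzero slope and every offset.

An encoder is any channel $P_{Z\mid X}$. As in \citet{sw}, only the decoder
sees the task. The excess log-loss of the best decoder, and its optimum at rate
$R$, are
\begin{equation}
D_j(Z)=I(X;Y_j\mid Z,A),\qquad D_\pi=\sum_j\pi_jD_j,\qquad
D_\pi^*(R)=\inf_{I(X;Z)\le R}D_\pi(Z).
\end{equation}

\subsection{Reconstruction With a Learned Weight}
Write $\mu_j(Z)=\E[\Phi_j(X)\mid Z]$ and
$v_j(Z)=\E[\|\Phi_j(X)-\mu_j(Z)\|^2\mid Z]$. Our pretext is
\begin{equation}
\cL_\pi(Z)=\sum_j\pi_j\,\E\,\ell_j(v_j(Z)),\qquad
\cL_\pi^*(R)=\inf_{I(X;Z)\le R}\cL_\pi(Z).
\label{eq:pretext}
\end{equation}
For regression, $\ell_j(v)=\frac12\log(1+v)$. For classification,
$\ell_j(v)=I(U;Y\mid G)$, where $(U,G)$ is standard bivariate normal with
correlation $\sqrt{1-v}$ and $Y$ is a label with score $U$.

Each $\ell_j$ is increasing and concave (Lemma~\ref{lem:ell}). Hence, with
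$\ell_j^\circ(\beta)=\sup_v[\ell_j(v)-\beta v]$,
\begin{equation}
\E\,\ell_j(v_j(Z))=\min_{\hat\mu(\cdot),\ \beta(\cdot)\ge0}
\E\Bigl[\beta(Z)\,\|\Phi_j(X)-\hat\mu(Z)\|^2+\ell_j^\circ(\beta(Z))\Bigr].
\end{equation}
Thus \eqref{eq:pretext} is a standard rate--distortion problem. Its distortion
measure uses no labels and does not depend on the rate or the input law. For
regression it has the form of the learned-variance Gaussian loss used in
uncertainty weighting \citep{kendall}.

The \emph{linear probe} applies the task's own weights to the reconstructed
features. It models the score as $\N(\ip{A}{\mu_j(Z)},v_j(Z))$ and passes this
law through the likelihood. Let $D_\pi^\lin(Z)\ge D_\pi(Z)$ be its excess
log-loss. For regression, the residual $Y_j-\ip{A}{\mu_j(Z)}$ has second moment
$1+v_j(Z)$ given $Z$, so
\begin{equation}
D_\pi(Z)\le D_\pi^\lin(Z)=\cL_\pi(Z).
\label{eq:easy}
\end{equation}

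We use two elementary facts throughout. Appending information to $Z$ cannot
increase $D_j$ or $\E\ell_j(v_j)$. Also, $D_\pi^*$ and $\cL_\pi^*$ are finite,
nonincreasing and, by time sharing, convex.

\section{When Reconstruction Suffices: Regression}
\label{sec:regression}
Our main result is a converse to \eqref{eq:easy}.

\begin{theorem}[Distribution-free reduction]
\label{thm:reg}
There is an absolute constant $C$ such that, for every input law, all $k$
regression families, and every encoder $Z$ of finite rate,
\begin{equation}
\cL_\pi^*\Bigl(I(X;Z)+\sum_{j}D_j(Z)+Ck\Bigr)\le D_\pi(Z).
\label{eq:main}
\end{equation}
In particular, for a single family and every $R\ge0$,
\begin{equation}
\cL^*\bigl(R+D^*(R)+C\bigr)\le D^*(R)\le\cL^*(R).
\label{eq:single}
\end{equation}
\end{theorem}

Since $D_j(Z)\le\frac12\log(1+L_j)$, the overhead never exceeds
$\Gamma=Ck+\frac12\sum_j\log(1+L_j)$. This also bounds the regret at equal rate.

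\begin{corollary}[Regret of the fixed pretext]
\label{cor:regret}
If $\cL_\pi(Z)\le\cL_\pi^*(R)+\epsilon$, then
\[
D_\pi^\lin(Z)-D_\pi^*(R)\le
\frac{\Gamma}{R+\Gamma}\sum_j\frac{\pi_j}2\log(1+L_j)+\epsilon .
\]
\end{corollary}

The mechanism is as follows. Consider a point where the optimal curve has slope
$-1/\lambda$. No further description of $X$ is worth its rate there, so each
posterior satisfies a strong data processing inequality with constant
$1/\lambda$. Testing this inequality against functions of the task and its
label shows that the posterior features have no dominant direction, have nearly
constant distance from their mean, and have no heavy cluster at any scale. The
predictive law is then Gaussian up to relative entropy $O(1/\lambda)$, at every
SNR, and $O(1)$ nats recover this loss. When $\lambda$ is small, clusters can
survive, and we name the cluster at a cost of $D+O(1)$ nats. The proof is in
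Appendix~\ref{app:reg}.

\subsection{Example: allocation reversal in high dimension}
Let $X=(X^{(1)},X^{(2)})\sim\N(0,I_{2n})$ and $\Phi_j=\sqrt{h_j/n}\,X^{(j)}$.
Then
\begin{equation}
\cL_\pi^*(nR)=\min_{r_1+r_2=R,\ r_j\ge0}\
\sum_{j}\frac{\pi_j}{2}\log(1+h_je^{-2r_j}).
\label{eq:twomode}
\end{equation}
Gaussian channels attain this value. Conversely, set
$r_j=\frac12\E\log(h_j/v_j(Z))\ge0$. The maximum-entropy bound gives
$I(X;Z)\ge n(r_1+r_2)$, and Jensen's inequality completes the argument.

With $(h_1,h_2)=(M^2,M^4)$ and $\pi_2=1/M$, \eqref{eq:twomode} is the two-mode
curve of \citet{sw}. They exhibit two rates at which the optimal ordering of
$r_1,r_2$ differs. Any fixed ordering has, at one of these rates, a relative
regret that grows without bound in $M$. Squared error with fixed weights on the
two blocks is solved by Gaussian channels with a fixed ordering. Their
distortions $\frac12\E\log(1+h_je^{-2r_j}\chi_n^2/n)$ converge to the terms in
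\eqref{eq:twomode}, so they inherit this regret as $n\to\infty$. With learned
weights, Corollary~\ref{cor:regret} gives regret $O(1/n)$ at both rates.

\subsection{Limits of the Reduction}
\begin{proposition}[Sharpness]
\label{prop:limits}
(a) The shift $D^*(R)+C$ in \eqref{eq:single} cannot be replaced by
$\alpha D^*(R)+C'$ for any constants $\alpha<1$ and $C'$.

(b) For every $d$ there are an input on $\{\pm1\}^d$ and a non-Gaussian prior on
linear scores such that, with $\Phi$ the feature map of its covariance kernel,
$\cL^*(R)\ge1>\log2\ge D^*(0)$ for all $R<\frac d4\log2$.
\end{proposition}

Part (b) shows that Theorem~\ref{thm:reg} does not follow from the second
moments of the prior. Both parts are proved in Appendix~\ref{app:rest}.

\section{When Reconstruction Suffices: Classification}
\label{sec:classification}
For discrete labels, $\cL_\pi$ no longer equals the loss of the probe, so both
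directions of the comparison need proof.

\begin{theorem}[Constant-gap reduction for classification]
\label{thm:class}
To each likelihood satisfying \eqref{eq:link} one can assign a finite constant,
depending on nothing else, with the following property. Take any input law and
any $k$ classification families, and let $\Gamma$ be the sum of their constants.
Then, for every $R\ge0$,
\begin{equation}
\cL_\pi^*(R+\Gamma)\le D_\pi^*(R),\qquad D_\pi^*(R+\Gamma)\le\cL_\pi^*(R).
\label{eq:class}
\end{equation}
Moreover, every encoder with $I(X;Z)\le R+2\Gamma$ and
$\cL_\pi(Z)\le\cL_\pi^*(R+2\Gamma)+\epsilon$ satisfies
\begin{equation}
D_\pi^\lin(Z)\le D_\pi^*(R)+(1+\Gamma)\epsilon .
\label{eq:classprobe}
\end{equation}
\end{theorem}

Here one quantity governs the argument: the largest eigenvalue $\sigma^2$ of the
posterior feature covariance. The three losses $D$, $D^\lin$ and $\cL$ differ by
$O(\sigma^2)$. One more nat, spent along the top eigenvector, lowers both $D$
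and $\cL$ by at least a constant times $\sigma^2$. See Appendix~\ref{app:class}.

\subsection{Example: binary inputs}
Let $X$ be uniform on $\{\pm1\}^n$ and $\Phi=X/\sqrt n$. A sign with variance
$v$ has entropy $\log2-\sum_{i\ge1}(1-v)^i/(2i(2i-1))$, which is concave in $v$.
Thus a posterior with $v(z)=4q(1-q)$ has entropy at most $nh_2(q)$, where $h_2$
is the binary entropy. Flipping each bit independently with probability $q$
gives equality. Hence $\cL^*$ is the lower convex envelope of
\[
\bigl(n[\log2-h_2(q)],\ \ell(4q(1-q))\bigr),\qquad 0\le q\le\tfrac12 .
\]
By Theorem~\ref{thm:class}, time-shared bit flipping solves the IB for random
logistic tasks on the cube to within $2\Gamma$ nats, in every dimension.

\subsection{The Value of Knowing the Tasks}
The benchmark encoder of \citet{sw} is designed for a known finite suite. To
compare with it, draw $m$ tasks independently from one classification family
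with $K$ labels. Let $\widehat D(Z)$ be the average excess log-loss on these
tasks. Let $\widehat D^*(R)$ be its infimum over rate-$R$ encoders chosen after
seeing them.

\begin{proposition}[Finite suites]
\label{prop:finite}
For $0<R\le m$ and $\delta=\sqrt{R/m}$,
\[
D^*(R)\le\E\,\widehat D^*(R)+7K\delta\log(e/\delta).
\]
\end{proposition}

The proof, in Appendix~\ref{app:rest}, is a standard symmetrization argument. An
encoder chosen in advance has $\E\widehat D(Z)=D(Z)$. So once $m\gg K^2R$, up to
a logarithm, the reconstruction generalist with $2\Gamma$ extra nats is nearly
as good as the best specialist for the realized suite.

\section{Concluding Remarks}
For Gaussian-process tasks, the choice of pretext need not depend on the budget
or on the data distribution. The kernel determines what to reconstruct, and the
likelihood determines a concave function of the error. The learned weights carry
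out any reallocation between frequent and precise tasks. The same theorems bound
the value, in nats, of everything that a linear probe cannot read.

The guarantees assume that the kernel is known and that the pretext is globally
optimized. The constants have not been optimized, so the bounds are most
informative at large budgets. The classification constant grows as the
likelihood sharpens. Whether a constant gap persists for noiseless halfspace
labels remains open.

\appendix

\section{Proof of the Regression Reduction}
\label{app:reg}
Until Section~\ref{app:assemble}, the input alphabet is finite. Fix a family and
a law $p$ of $X$, and write $V=\Phi(X)$ and $Y=\ip AV+N$. Let $\nu_p$ be the law
of $(A,Y)$, and put
\[
\cI(p)=I(X;Y\mid A),\qquad v(p)=\E\|V-\E V\|^2 .
\]
Call $p$ \emph{$\lambda$-contractive} for this family if
\begin{equation}
\lambda\KL(\nu_{p'}\|\nu_p)\le\KL(p'\|p)\quad\text{for all }p'.
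\label{eq:sdpi}
\end{equation}
Translating $V$ by a fixed vector transforms $(A,Y)$ bijectively, so it changes
none of these three notions.

\subsection{Optimal posteriors are contractive}

\begin{lemma}
\label{lem:contract}
Let $w_1,\dots,w_k>0$. The functional $I(X;Z)+\sum_jw_jD_j(Z)$ has a
finite-valued minimizer. Each of its posteriors is $w_j$-contractive for family
$j$, for every $j$.
\end{lemma}

\begin{proof}
Let $p_Z$ be the posterior. The functional equals $H(X)+\E F(p_Z)$, where
$F=-H+\sum_jw_j\cI_j$ is continuous on the simplex. The law of $p_Z$ is
arbitrary subject to having mean $P_X$. Compactness and Carath\'eodory's theorem
give a finite-valued minimizer.

Fix one of its posteriors $p$, and $p'\ll p$. For small $\epsilon$ write
$p=\epsilon p'+(1-\epsilon)p''$, and append to $Z$ the indicator $W$ of the
mixture component. Conditionally on this value of $Z$, the rate increases by
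\[
\epsilon\KL(p'\|p)+(1-\epsilon)\KL(p''\|p)=\epsilon\KL(p'\|p)+O(\epsilon^2).
\]
The distortion of family $j$ decreases by
$I(W;Y_j\mid A)\ge\epsilon\KL(\nu_{p'}\|\nu_p)$, and no other distortion
increases. Minimality and $\epsilon\downarrow0$ give \eqref{eq:sdpi}.
\end{proof}

\subsection{A weighted two-replica bound}
Let $V'$ be an independent copy of $V$. For $0<\theta\le1$, define
\[
S=1+\|V\|^2,\quad T=2+\|V-V'\|^2,\quad b=\frac{\ip V{V'}}S,\quad
Q=(1-\theta)(1-b)^2+\theta\frac TS .
\]

\begin{lemma}
\label{lem:replica}
We have $Q\ge(1-b)^2$ and
\begin{equation}
\cI(p)\ge\frac12\E\log S-\frac\theta2-\E\log\E\bigl[Q^{-1/2}\mid V\bigr].
\label{eq:replica}
\end{equation}
\end{lemma}

\begin{proof}
Let $S'=1+\|V'\|^2$, and let $Y'=\ip A{V'}+N'$ with fresh noise. Given $V,V'$,
the pair $(Y,Y')$ is centered Gaussian with variances $S,S'$ and covariance
$bS$. Its determinant is $\Delta=SS'-b^2S^2>0$. Since $T=S+S'-2bS$, its density
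at $(y,y)$ is $(2\pi\sqrt\Delta)^{-1}e^{-y^2T/(2\Delta)}$.

The identity $T-\Delta/S=S(1-b)^2$ gives both $Q\ge(1-b)^2$ and
$T-(1-\theta)\Delta/S=SQ$. Let $q_A$ be the density of $Y$ given $A$. It is also
the density of $Y'$ given $A$, so
\[
\E\Bigl[q_A(Y)\,e^{(1-\theta)Y^2/(2S)}\Bigm|V\Bigr]
=\E\Bigl[\int\frac{e^{-y^2SQ/(2\Delta)}}{2\pi\sqrt\Delta}\,dy\Bigm|V\Bigr]
=\E\bigl[(2\pi SQ)^{-1/2}\mid V\bigr].
\]
Take logarithms, and apply Jensen's inequality on the left with
$\E[Y^2\mid V]=S$. Substituting into
$\cI(p)=-\E\log q_A(Y)-\frac12\log(2\pi e)$ proves \eqref{eq:replica}.
\end{proof}

The case $\theta=1$ is an entropic form of the energy estimate in projection
theorems \citep{kaufman}. It lets us name a cluster cheaply.

\begin{lemma}[Cluster refinement]
\label{lem:cluster}
For every $p$ there is an encoder $W$ with
\[
I(X;W)\le\cI(p)+\tfrac32,\qquad
\E\tfrac12\log(1+v(W))\le\cI(p)+\tfrac32 .
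\]
\end{lemma}

\begin{proof}
Let $\zeta(V)=\E[T^{-1/2}\mid V]$. Lemma~\ref{lem:replica} with $\theta=1$ gives
$-\E\log\zeta(V)\le\cI(p)+\frac12$. Given $X$, draw $\widetilde V$ from the law
of $V'$ reweighted by $T^{-1/2}/\zeta(V)$. Put
$\tau=\frac12\log(2+\|V-\widetilde V\|^2)$. Mutual information is at most the
mean divergence from any fixed law, here that of $V'$. Hence
\[
I(X;\widetilde V)+\E\tau\le-\E\log\zeta(V)\le\cI(p)+\tfrac12 .
\]
Let $J=\lceil\tau\rceil\ge1$ and $W=(\widetilde V,J)$. Since
$\sum_{i\ge1}2^{-i}=1$, we have $H(J)\le\E J\le\E\tau+1$. This gives the rate
bound. Also $1+v(W)\le\E[1+\|V-\widetilde V\|^2\mid W]\le e^{2J}$, so the second
quantity is at most $\E J\le\cI(p)+\frac32$.
\end{proof}

\subsection{Contractive posteriors have nearly Gaussian predictions}

\begin{lemma}
\label{lem:gauss}
There are absolute constants $\lambda_0,C_0$ such that every
$\lambda$-contractive $p$ with $\lambda\ge\lambda_0$ satisfies
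\[
\tfrac12\log(1+v(p))\le\cI(p)+C_0/\lambda .
\]
\end{lemma}

\begin{proof}
Here $c,C$ denote positive absolute constants, and $\lambda_0\ge8$ is enlarged
as needed. Translate so that $\E V=0$, and put $s=\E S=1+v(p)$. For a fixed
vector $z$, let
\[
T_z=1+\|V-z\|^2,\qquad s_z=\E T_z=s+\|z\|^2,\qquad Y_z=Y-\ip Az .
\]
Given $X$, the variable $Y_z$ is $\N(0,T_z)$.

For an integrable test function $g(A,Y)$, let $\bar g=\E[g\mid X]$, and take
$p'\propto p\,e^{\lambda\bar g}$. By \eqref{eq:sdpi} and the Donsker--Varadhan
inequality,
\begin{equation}
\log\E e^{\lambda\bar g}=\lambda\E_{\nu_{p'}}g-\KL(p'\|p)
\le\lambda\bigl[\E_{\nu_{p'}}g-\KL(\nu_{p'}\|\nu_p)\bigr]
\le\lambda\log\E e^{g}.
\label{eq:hyper}
\end{equation}
If $g$ has exponential moments near zero, replacing $g$ by $tg$ and expanding at
$t=0$ gives $\lambda\Var\bar g\le\Var g$.

\emph{Second moments.} For a unit vector $\omega$, take $g=\ip A\omega Y$. Then
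$\bar g=\ip\omega V$ and $\E g^2=s+2\E\ip\omega V^2$. Next take $g=Y_z^2$. Then
$\bar g=T_z$ and $\Var g=3\Var T_z+2s_z^2$. Therefore
\begin{equation}
\E\ip\omega V^2\le\frac{s}{\lambda-2},\qquad
\Var T_z\le\frac{2s_z^2}{\lambda-3}.
\label{eq:second}
\end{equation}

\emph{Tails.} Take $g=t\cos(Y_z/\sqrt{s_z})$ with $t$ real. Then $\bar g=t\xi$,
where $\xi=e^{-T_z/(2s_z)}$. Hoeffding's lemma and \eqref{eq:hyper} give
$\E e^{\lambda t(\xi-\E\xi)}\le e^{\lambda t^2/2}$. Thus
$\Pr(|\xi-\E\xi|>t)\le2e^{-\lambda t^2/2}$ for $t>0$. By \eqref{eq:second},
$|\E\xi-e^{-1/2}|\le C\lambda^{-1/2}$. It follows that, for every $z$,
\begin{equation}
\Pr\bigl(|T_z-s_z|>s_z/4\bigr)\le2e^{-c\lambda}.
\label{eq:tail}
\end{equation}
Apply this to $V$ with $z=0$, and to $V'$, conditionally on $V$, with $z=0$ and
$z=V$. Write $T'_V=1+\|V'-V\|^2$. Outside the three exceptional events we have
$s\le\frac43S$ and
\[
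2|\ip V{V'}|=|(S'-s)-(T'_V-s_V)|\le\tfrac14(2s+S)<S .
\]
Hence
\begin{equation}
\Pr(|b|>1/2)\le6e^{-c\lambda}.
\label{eq:btail}
\end{equation}

\emph{Small balls.} Let $\alpha=\E T_z^{-1/2}\le1$, and take $g=-Y_z^2/(2t)$
with $t>0$. By \eqref{eq:hyper},
\[
\E e^{-\lambda T_z/(2t)}\le\bigl(\E(1+T_z/t)^{-1/2}\bigr)^\lambda
\le(\alpha^2t)^{\lambda/2}.
\]
Markov's inequality gives $\Pr(T_z\le t)\le(e\alpha^2t)^{\lambda/2}$.
Integrating this bound, with $\lambda\ge8$, gives
$\E T_z^{-2}\le2e^2\alpha^4$. Now split $\alpha$ according to whether
$T_z\ge\frac34s_z$. By H\"older's inequality and \eqref{eq:tail},
\[
\alpha\le(3s/4)^{-1/2}+(2e^2)^{1/4}\alpha\,(2e^{-c\lambda})^{3/4}
\le(3s/4)^{-1/2}+\alpha/2 .
\]
So $\alpha\le Cs^{-1/2}$, and
\begin{equation}
\sup_z\E T_z^{-2}\le C/s^2 .
\label{eq:neg}
\end{equation}

\emph{Conclusion.} Take $\theta=1/\lambda$ in Lemma~\ref{lem:replica}. We have
$\E b=0$. By \eqref{eq:second} and \eqref{eq:neg},
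\[
\E b^2\le\frac{s}{\lambda-2}\E S^{-1}\le\frac C\lambda,\qquad
\E\frac ST\le s\sup_z\E T_z^{-1}\le C .
\]
If $|b|\le\frac12$, then $Q^{-1/2}\le(1-b)^{-1}\le1+b+2b^2$, and this polynomial
is positive for all $b$. In every case $Q^{-1/2}\le(\lambda S/T)^{1/2}$.
Cauchy--Schwarz and \eqref{eq:btail} give
\[
\E Q^{-1/2}\le1+2\E b^2+\bigl(\lambda\,\E[S/T]\,\Pr(|b|>1/2)\bigr)^{1/2}
\le1+C/\lambda .
\]
Finally, by \eqref{eq:second}, \eqref{eq:tail} and \eqref{eq:neg},
\[
\E\log\frac sS\le\E\frac sS-1=\E\frac{(S-s)^2}{sS}
\le\frac{4\Var S}{3s^2}+s\bigl(\E S^{-2}\,\Pr(S<3s/4)\bigr)^{1/2}
\le\frac C\lambda .
\]
Insert the last two bounds in \eqref{eq:replica}, using Jensen's inequality on
its last term. This gives $\cI(p)\ge\frac12\log s-C_0/\lambda$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:reg} and Corollary~\ref{cor:regret}}
\label{app:assemble}
Set $C=\max(C_0,\frac32\lambda_0)$. Fix $\lambda>0$ and put
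$w_j=1+\lambda\pi_j$. We claim that every encoder $Z$ satisfies
\begin{equation}
\inf_{Z'}\bigl\{I(X;Z')+\lambda\cL_\pi(Z')\bigr\}
\le I(X;Z)+\sum_jw_jD_j(Z)+Ck .
\label{eq:lagr}
\end{equation}

\paragraph{Finite alphabets.}
It suffices to treat the minimizer $Z$ of Lemma~\ref{lem:contract}. If
$w_j\ge\lambda_0$, Lemma~\ref{lem:gauss} applies to every posterior, and
\[
\lambda\pi_j\E\ell_j(v_j(Z))\le\lambda\pi_j\bigl(D_j(Z)+C_0/w_j\bigr)
\le w_jD_j(Z)+C .
\]
If $w_j<\lambda_0$, apply Lemma~\ref{lem:cluster} to every posterior. This gives
$W_j$ with
\[
I(X;W_j\mid Z)+\lambda\pi_j\E\ell_j(v_j(Z,W_j))
\le w_j\bigl(D_j(Z)+\tfrac32\bigr)\le w_jD_j(Z)+C .
\]
Draw these $W_j$ independently given $(X,Z)$, and append all of them to $Z$ to
form $Z'$. Then $I(X;Z')\le I(X;Z)+\sum_jI(X;W_j\mid Z)$, and appending never
increases a pretext term. Summing the displays proves \eqref{eq:lagr}.

\paragraph{General alphabets.}
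Choose finite-valued functions $X_n$ of $X$ such that the features
$\Phi_{j,n}=\E[\Phi_j\mid X_n]$ satisfy
$\E\|\Phi_{j,n}-\Phi_j\|^2\le\epsilon_n^2\to0$ for all $j$. The encoder $Z$
induces an encoder of $X_n$ with no larger rate. Let $D_{j,n}(Z)$ be its
distortion for the features $\Phi_{j,n}$.

Split $N=N_1+N_2$ into independent Gaussians with variances $1-\eta$ and $\eta$.
The new target is the sum of $\ip A{\Phi_j}+N_1$ and
$\ip A{\Phi_{j,n}-\Phi_j}+N_2$, which are independent given $(X,A)$. Its
information about $X$ is at most the sum of theirs. Given $(Z,A)$, the first
summand has differential entropy at most that of $Y_j$. The Gaussian capacity
bound applies to the second. Hence
\[
D_{j,n}(Z)\le D_j(Z)+\frac12\log\frac1{1-\eta}+\frac{\epsilon_n^2}{2\eta},
\]
and so $\limsup_nD_{j,n}(Z)\le D_j(Z)$.

Conversely, an encoder $Z'$ of $X_n$ is an encoder of $X$ with the same rate,
and
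\[
\sqrt{v_j(Z')}\le\sqrt{v_{j,n}(Z')}
+\E\bigl[\|\Phi_j-\Phi_{j,n}\|^2\mid Z'\bigr]^{1/2}.
\]
The map $t\mapsto\frac12\log(1+t^2)$ is increasing and $1$-Lipschitz on
$[0,\infty)$. Returning to the features $\Phi_j$ therefore raises the pretext
loss by at most $\epsilon_n$. Letting $n\to\infty$ proves \eqref{eq:lagr} in
general.

\paragraph{From multipliers to rates.}
Let $R'=I(X;Z)+\sum_jD_j(Z)+Ck>0$. With $\beta=1/\lambda$, \eqref{eq:lagr} gives
\[
\inf_{r\ge0}\bigl\{\cL_\pi^*(r)+\beta(r-R')\bigr\}\le D_\pi(Z)
\]
for every $\beta>0$. It also holds for $\beta=0$, since it implies
$\inf\cL_\pi^*\le D_\pi(Z)+\beta R'$ for every $\beta>0$. Choose $-\beta$ to be
a subgradient of $\cL_\pi^*$ at $R'$. The left side then equals $\cL_\pi^*(R')$,
which proves \eqref{eq:main}. For \eqref{eq:single}, use \eqref{eq:easy}, nearly
optimal encoders, and the continuity of $\cL^*$ on $(0,\infty)$.

For the corollary, \eqref{eq:main} gives $\cL_\pi^*(R+\Gamma)\le D_\pi^*(R)$. By
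convexity,
\[
\cL_\pi^*(R)\le\frac{\Gamma}{R+\Gamma}\cL_\pi^*(0)
+\frac R{R+\Gamma}D_\pi^*(R).
\]
Combine this with \eqref{eq:easy} and
$\cL_\pi^*(0)\le\frac12\sum_j\pi_j\log(1+L_j)$. \qed

\section{Proof of the Classification Reduction}
\label{app:class}
In this appendix the input alphabet is general, and $C$ depends only on the
likelihood of the family under discussion.

\subsection{Likelihood estimates}
Let $\psi_y=-\log P_y\ge0$. Since $|\psi_y''|\le\Lambda$, Taylor's theorem gives
$(\psi_y')^2\le2\Lambda\psi_y$ and $\psi_y(u)\le C(1+u^2)$. As
$P_y\psi_y\le1/e$,
\begin{equation}
(P_y')^2\le\Lambda P_y,\qquad |P_y'|+|P_y''|\le CP_y(1+\psi_y)\le C .
\label{eq:Pbounds}
\end{equation}
For $r\in[-1,1]$ and real $g$, let $U=rg+\sqrt{1-r^2}\,G'$ with $G'$ standard
normal, and put $m=m_{r,y}(g)=\E P_y(U)$. Jensen's inequality gives
$\E[P_y\psi_y](U)\le m\log(1/m)$ and $\log(1/m)\le\E\psi_y(U)\le C(1+g^2)$.
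Therefore $\E[|P_y'|+|P_y''|](U)\le Cm(1+g^2)$. Differentiation and Gaussian
integration by parts give
\[
\partial_gm=r\E P_y'(U),\qquad\partial_g^2m=r^2\E P_y''(U),\qquad
\partial_rm=\E[gP_y'(U)-rP_y''(U)].
\]
Consequently, uniformly in $r$,
\begin{equation}
|\partial_r\log m|+|\partial_g\log m|+|\partial_g^2\log m|\le C(1+g^4).
\label{eq:mbounds}
\end{equation}

\begin{lemma}
\label{lem:ell}
The function $\ell$ is concave on $[0,1]$, and $\ell'\ge\gamma^2/2$.
\end{lemma}

\begin{proof}
Let $B$ be a standard Brownian motion. Define the martingales
$M_t^y=\E[P_y(B_1)\mid B_t]$ and $\Xi_t^y=\E[P_y'(B_1)\mid B_t]$, so that
$dM_t^y=\Xi_t^y\,dB_t$. By \eqref{eq:Pbounds},
$(\Xi_t^y)^2\le\Lambda M_t^y$. It\^o's formula for $M\log M$ therefore has
bounded integrands, and
\[
\ell(v)=\sum_y\E\bigl[M_1^y\log M_1^y-M_{1-v}^y\log M_{1-v}^y\bigr]
=\frac12\int_{1-v}^1\sum_y\E\frac{(\Xi_t^y)^2}{M_t^y}\,dt .
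\]
The map $(\xi,m)\mapsto\xi^2/m$ is convex, so the integrand is nondecreasing in
$t$. This proves concavity. At $t=0$ the integrand is at least
$(\sum_y|\E P_y'(G)|)^2=\gamma^2$, by Cauchy--Schwarz and integration by parts.
\end{proof}

\subsection{The three losses differ by the top eigenvalue}
For a law $p$ of $X$, let $\mu$ be the mean of $\Phi$ and $v=1-\|\mu\|^2$. Let
$\sigma^2$ be the largest eigenvalue of the covariance of $\Phi$. The predictive
law of the label is $n^p_y(A)=\E_pP_y(\ip A\Phi)$. Let $\cI(p)$ and
$\cI^\lin(p)$ be the excess log-losses of $n^p$ and of the linear probe.

\begin{lemma}
\label{lem:three}
Both $\cI(p)$ and $\cI^\lin(p)$ are within $C\sigma^2$ of $\ell(v)$.
\end{lemma}

\begin{proof}
Write $\mu=r_0\omega_0$, with $r_0=\|\mu\|$ and $\omega_0$ a unit vector. Put
$G=\ip A{\omega_0}$ and $r=\ip\Phi{\omega_0}$. Then $\E r=r_0$ and
$\Var r\le\sigma^2$. The probe predicts $m_{r_0}(G)$, while the law of $Y$ given
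$(X,G)$ is $m_r(G)$. The probe's log-loss is thus $\E\chi(r)$, where
\[
\chi(\rho)=-\sum_y\E\bigl[P_y(U_\rho)\log m_{r_0,y}(G)\bigr]
\]
and $(U_\rho,G)$ is standard bivariate normal with correlation $\rho$. Gaussian
integration by parts gives
\[
\chi''(\rho)=-\sum_y\E\bigl[P_y''(U_\rho)\,\partial_g^2\log m_{r_0,y}(G)\bigr],
\]
which is bounded by \eqref{eq:Pbounds} and \eqref{eq:mbounds}. Hence
$|\E\chi(r)-\chi(r_0)|\le C\sigma^2$. The score is standard normal for every
input, so $\chi(r_0)-H(Y\mid X,A)=\ell(v)$. This proves the claim for
$\cI^\lin$.

Next, by the chain rule and convexity of relative entropy,
\begin{equation}
0\le\cI^\lin(p)-\cI(p)=\E\KL\bigl(n^p(A)\|m_{r_0}(G)\bigr)
\le I(A;Y\mid G)+\E\KL\bigl(m_r(G)\|m_{r_0}(G)\bigr).
\label{eq:split}
\end{equation}
For positive probability vectors,
\[
\KL(a\|a')\le\sum_y(a_y-a_y')(\log a_y-\log a_y')
\le\sum_y(\log a_y-\log a_y')^2 .
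\]
By \eqref{eq:mbounds}, the last term of \eqref{eq:split} is therefore at most
$C\Var r\le C\sigma^2$.

For the other term, take a unit vector $\omega\perp\omega_0$. Then
$\ip\omega\mu=0$, so $\E_p\ip\omega\Phi^2\le\sigma^2$. By Cauchy--Schwarz and
\eqref{eq:Pbounds}, the derivative of $n_y^p$ in direction $\omega$ satisfies
\[
(\partial_\omega n_y^p)^2=\bigl(\E_p[P_y'(\ip A\Phi)\ip\omega\Phi]\bigr)^2
\le\Lambda\sigma^2n_y^p .
\]
We use the Gaussian logarithmic Sobolev inequality of \citet{gross}, which holds
in every dimension, finite or not:
\[
\E[f\log f]-\E f\,\log\E f\le\tfrac12\E\bigl[\|\nabla f\|^2/f\bigr].
\]
Apply it to $f=n_y^p$ in the coordinates orthogonal to $\omega_0$, with $G$
fixed. Summing over the $K$ labels gives
$I(A;Y\mid G)\le K\Lambda\sigma^2/2$.
\end{proof}

\subsection{The value of one more nat}
Let $\sigma_j^2(Z)$ be the top eigenvalue of the posterior covariance of
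$\Phi_j$, and let $\gamma_j$ be the constant in \eqref{eq:link} for family $j$.

\begin{lemma}
\label{lem:nat}
Let $I(X;Z)\le R$, and let $F$ be $D_\pi$ or $\cL_\pi$. For every $j$,
\[
F^*(R+1)\le F(Z)-\tfrac14\pi_j\gamma_j^2\,\E\sigma_j^2(Z).
\]
\end{lemma}

\begin{proof}
Drop the index $j$. Choose a unit top eigenvector $\omega(Z)$ measurably, and
append $W=\ip{\omega(Z)}{\Phi(X)}+\sigma(Z)G'$, with fresh standard normal $G'$.
Then $I(X;W\mid Z)\le\frac12\log2<1$. The best affine estimate of
$\ip{\omega(Z)}\Phi$ from $W$ removes half of its conditional variance, so
\begin{equation}
v(Z)-\E[v(Z,W)\mid Z]=\E\bigl[\|\mu(Z,W)-\mu(Z)\|^2\mid Z\bigr]
\ge\sigma^2(Z)/2 .
\label{eq:move}
\end{equation}
The terms of the other families do not increase. For $F=\cL_\pi$, the claim
follows from \eqref{eq:move}, Jensen's inequality and Lemma~\ref{lem:ell}.

For $F=D_\pi$, let $\varsigma_y$ be the sign of $\E[GP_y(G)]$. For unit vectors
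$\omega$ and $\phi$,
\[
\E\Bigl[\ip A\omega\sum_y\varsigma_yP_y(\ip A\phi)\Bigr]
=\gamma\ip\omega\phi .
\]
Average this over two input laws $p,p'$ with feature means $\mu,\mu'$, subtract,
and maximize over $\omega$. Cauchy--Schwarz and Pinsker's inequality give
\[
\gamma^2\|\mu'-\mu\|^2\le\E\|n^{p'}(A)-n^p(A)\|_1^2
\le2\,\E\KL\bigl(n^{p'}(A)\|n^p(A)\bigr).
\]
Take for $p$ and $p'$ the posteriors given $Z$ and given $(Z,W)$. By
\eqref{eq:move},
$D(Z)-D(Z,W)=I(W;Y\mid Z,A)\ge\frac14\gamma^2\E\sigma^2(Z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}
Let $C_j$ be the constant of Lemma~\ref{lem:three} for family $j$, and set
$\Gamma=\sum_j8C_j/\gamma_j^2$. Take $F\in\{D_\pi,\cL_\pi\}$ and
$F'\in\{D_\pi,\cL_\pi,D_\pi^\lin\}$. Suppose that $R'\ge\Gamma$,
$I(X;Z)\le R'$, and $F(Z)\le F^*(R')+\epsilon$. Apply Lemma~\ref{lem:three} to
each posterior, then Lemma~\ref{lem:nat}, then the convexity of $F^*$:
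\begin{align*}
F'(Z)&\le F(Z)+\sum_j2C_j\pi_j\E\sigma_j^2(Z)\\
&\le F^*(R')+\Gamma\bigl[F^*(R')-F^*(R'+1)\bigr]+(1+\Gamma)\epsilon\\
&\le F^*(R'-\Gamma)+(1+\Gamma)\epsilon .
\end{align*}
Taking $R'=R+\Gamma$ and $\epsilon\downarrow0$, for both choices of $F$, proves
\eqref{eq:class}. Taking $F=\cL_\pi$, $F'=D_\pi^\lin$ and $R'=R+2\Gamma$, and
then using \eqref{eq:class}, proves \eqref{eq:classprobe}. \qed

\section{Proofs for Sharpness and Finite Suites}
\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:limits}}
(a) Let $\Phi(X)$ be uniform on $M$ orthogonal vectors of squared norm $L$. Then
$D^*(0)\le\log M$. Fix $R<\log M$ and put $\delta=\log M-R$. Under any encoder
of rate at most $R$, the posterior has entropy at least $\delta/2$ with
probability at least $\delta/(2\log M)$. Such a posterior $(p_i)$ has
$v=L(1-\sum_ip_i^2)\ge c(M,\delta)L$, where $c(M,\delta)>0$. Thus
$\cL^*(R)\to\infty$ as $L\to\infty$. We may assume $\alpha,C'\ge0$. Choose $M$
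so that $R=\alpha\log M+C'<\log M$. For large $L$,
$\cL^*(\alpha D^*(0)+C')\ge\cL^*(R)>D^*(0)$.

(b) Let $X$ be uniform on $\{\pm1\}^d$ and $L=4e^4$. Let the score be
$\pm\sqrt L\,X_i$, with a uniform sign and a uniform index. Its kernel has
feature map $\Phi(x)=\sqrt{L/d}\,x$, and $D^*(0)\le\log2$. If $\cL(Z)\le1$,
Markov's inequality gives $v(Z)\le e^4$ with probability at least $\frac12$. On
that event the coordinates have average posterior variance at most $\frac14$. A
sign with variance $u$ has entropy at most $\sqrt u\log2$, so the posterior
entropy is at most $\frac d2\log2$. Therefore $I(X;Z)\ge\frac d4\log2$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}
Let $A_1,\dots,A_m$ be the tasks. We bound $\E\sup_Z[D(Z)-\widehat D(Z)]$, where
$Z$ ranges over encoders of rate at most $R$. The entropies of the labels given
$X$ do not depend on $Z$ and cancel in expectation.

Put $\eta(u)=-u\log(u+\delta)$. On $[0,1]$ we have
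$\eta(u)\le-u\log u\le\eta(u)+\delta$, and $\eta$ is Lipschitz with constant
$\kappa=2\log(e/\delta)$. Posteriors satisfy $\E\KL(p_Z\|P_X)\le R$. Hence, for
every $\beta>0$, the quantity to be bounded is at most
$K\delta+K\beta R+\sum_yE_y$, where
\[
E_y=\E\sup_p\Bigl[\E_A\eta(n_y^p(A))-\frac1m\sum_t\eta(n_y^p(A_t))
-\beta\KL(p\|P_X)\Bigr].
\]
The supremum may be taken over a countable set, since $L^1(P_X)$ is separable.

Let $\varepsilon_t$ be independent uniform signs. The contraction inequality of
\citet{mz} states that
\[
\E\sup_p\Bigl[a(p)+\sum_t\varepsilon_t\eta(f_t(p))\Bigr]\le
\E\sup_p\Bigl[a(p)+\kappa\sum_t\varepsilon_tf_t(p)\Bigr]
\]
for any functions $a,f_t$ and any $\kappa$-Lipschitz $\eta$. Symmetrization,
this inequality, and the Donsker--Varadhan formula give
\[
E_y\le\beta\,\E\log\E_X\exp\Bigl(\frac{2\kappa}{\beta m}
\sum_t\varepsilon_tP_y(\ip{A_t}{\Phi(X)})\Bigr)\le\frac{2\kappa^2}{\beta m}.
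\]
The last step uses Jensen's inequality and $\cosh t\le e^{t^2/2}$. Optimizing
over $\beta$ yields
$K\delta(1+2\sqrt2\,\kappa)\le7K\delta\log(e/\delta)$. \qed

\end{document}
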